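# A short proof of the central limit theorem for extrinsic means on size-and-reflection-shape manifolds

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** primary 62G20; secondary 62H35, 15A18

**Keywords:** Size-and-reflection-shape; Extrinsic means; Schoenberg embedding; Statistics on manifolds; Low rank approximation

## Abstract

For $k>p\ge 1$, the size-and-reflection-shapes of $k$-ads in general position in $\mathbb R^p$ form a manifold that is equivariantly embedded in a space of symmetric matrices. Bandulasiri, Bhattacharya and Patrangenaru showed that the extrinsic mean of an i.i.d. sample on this manifold is asymptotically normal, with an explicit covariance matrix, if the embedded distribution is nonfocal and has finite second moments. We derive their theorem from a one-line matrix identity, the multivariate central limit theorem and Slutsky's lemma. The argument uses neither smoothness of the nearest point projection nor perturbation of eigenvectors, and repeated eigenvalues need no separate treatment. The embedding theorem and the formula for the mean are also proved in full.

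## 1. Introduction

In landmark based shape analysis [1,2], an object is recorded as a *$k$-ad*, a $p\times k$ matrix $\mathbf x$ whose columns are $k>p$ labelled points of $\mathbb R^p$. Its *size-and-reflection-shape* is its orbit under the isometries of $\mathbb R^p$. Put $m=k-1$, and fix an $m\times k$ matrix $H$ whose rows are orthonormal and orthogonal to $(1,\dots,1)$. The $p\times m$ matrix $\eta=\mathbf xH^T$ determines $\mathbf x$ up to translation, and the centered $k$-ad is $\xi=\eta H$. The $k$-ad is in *general position* if $\eta$ has rank $p$. If $F$ denotes the set of $p\times m$ matrices of rank $p$, the size-and-reflection-shape space is therefore

$$SR\Sigma^k_{p,0}=F/O(p).$$

Let $S(m,\mathbb R)$ be the space of symmetric $m\times m$ matrices, with $\|A\|^2=\operatorname{Tr}A^2$, and define

$$\psi:SR\Sigma^k_{p,0}\to S(m,\mathbb R),\qquad \psi([\eta])=\eta^T\eta. \tag{1}$$

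Up to the linear isometry $A\mapsto H^TAH$, this is the *Schoenberg embedding* $[\xi]\mapsto\xi^T\xi$. Let $Y$ be a random size-and-reflection-shape with distribution $Q$ and $E\|\psi(Y)\|^2<\infty$. One calls $Q$ *nonfocal* if $y\mapsto E\|\psi(Y)-\psi(y)\|^2$ has exactly one minimizer. That minimizer is the *extrinsic mean* $\mu_E$ [3].

Bandulasiri, Bhattacharya and Patrangenaru [4] established the embedding (1), computed $\mu_E$, and obtained the asymptotic distribution of the extrinsic sample mean for nonfocal $Q$ [4, Theorems 4.3, 5.1 and 6.1]. We regard the last result, which builds on the other two, as their main theorem. The aims of this article are (a) to give a short proof of it, and (b) to prove the two underlying results as well, so that nothing from [4] or from the general theory of means on manifolds is assumed.

The proof in [4] invokes the general limit theorem of Bhattacharya and Patrangenaru [5], which rests on the smoothness of the nearest point projection. The differential of the projection is then found by writing down and differentiating the eigenvectors of a perturbed matrix, a calculation displayed there for a simple eigenvalue. Several other routes to such differentials are known. Hendriks and Landsman [6] use the Weingarten map, and Feppon and Lermusiaux [7] diagonalize that map for matrices of fixed rank. Vu et al. [8] use expansions of singular subspaces. More recently, Martin et al. [9, Lemma B.7] treat matrices with simple nonzero eigenvalues, and Zhong and Ling [10] derive spectral expansions from a Riemannian Newton step. One may also write the projection locally as a function of a matrix and apply the Daletskii–Krein differentiation theorem [11,12].

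Our proof does not differentiate the projection. Let $\mu$ and $A_n$ be the Euclidean population and sample means of $\psi(Y)$, and let $B$ and $B_n$ be their projections on the range of $\psi$. The residual $R_n=A_n-B_n$ satisfies the normal equation $R_nB_n=0$. For each of the $p$ leading eigenpairs $(\lambda_i,e_i)$ of $\mu$, this gives at once

$$(\lambda_iI-R_n)(B_n-B)e_i=\lambda_i(A_n-\mu)e_i. \tag{2}$$

The vectors $(B_n-B)e_i$, $i\le p$, contain all the tangential coordinates of $B_n-B$, and $\lambda_iI-R_n$ has an invertible limit. Since (2) has no remainder term, the theorem follows from consistency and Slutsky's lemma. The relation of (2) to classical perturbation identities is described in Remark 4.1.

Section 2 treats the embedding, and Section 3 the mean and its consistent estimation. The arguments in these two sections are standard. Our contribution is the proof in Section 4.

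## 2. The equivariant embedding of $SR\Sigma^k_{p,0}$

Let $N\subset S(m,\mathbb R)$ be the set of positive semidefinite matrices of rank $p$. Its identification with $F/O(p)$ is well known (see [4,13]), and we verify it in the usual Schur complement chart. Symmetric matrices will be partitioned as

$$\begin{pmatrix}S&W\\W^T&Z\end{pmatrix},\qquad S\in S(p,\mathbb R). \tag{3}$$

The blocks $W$ and $Z$ are absent if $m=p$.

**Theorem 2.1.** *Let $k>p\ge1$.*

(a) *The space $SR\Sigma^k_{p,0}$ is a smooth manifold of dimension $d=kp-\frac{p(p+1)}2$, and $\psi$ is an $O(m)$-equivariant embedding with range $N$.*

(b) *If $B=\operatorname{diag}(\lambda_1,\dots,\lambda_p,0,\dots,0)\in N$, the tangent space $T_BN$ consists of the matrices (3) with $Z=0$.*

**Proof.** By the spectral theorem, $g(\eta)=\eta^T\eta$ maps $F$ onto $N$. Let $U$ be the open set of matrices (3) with $S$ positive definite. Write $\eta=(\eta_1\ \ \eta_2)$, with $\eta_1$ square. Then $g(\eta)\in U$ if and only if $\eta_1$ is invertible. In that case the blocks of $g(\eta)$ are $S=\eta_1^T\eta_1$, $W=\eta_1^T\eta_2$ and

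$$Z=\eta_2^T\eta_2=W^TS^{-1}W. \tag{4}$$

Let $S=C^TC$ be the Cholesky factorization, in which $C$ is a smooth function of $S$. The maps

$$\eta\mapsto(\eta_1C^{-1},S,W),\qquad (O,S,W)\mapsto O\,\big(C\ \ \ (C^T)^{-1}W\big)$$

are smooth and inverse to each other. They identify $g^{-1}(U)$ with the set of triples in which $O\in O(p)$, $S$ is positive definite and $W$ is arbitrary. Hence $N\cap U$ is the graph of the smooth function (4), and has dimension $\frac{p(p+1)}2+p(m-p)=d$. In these coordinates $O(p)$ acts by left multiplication on $O$, and $g$ is the projection $(O,S,W)\mapsto(S,W)$.

For $V\in O(m)$ we have $g(\eta V)=V^Tg(\eta)V$. This is the asserted equivariance, and it allows every point of $N$ to be moved into $U$. Thus $N$ is a submanifold, and $g:F\to N$ is a surjective submersion whose fibers are the $O(p)$-orbits. In particular $g$ is open, so $\psi$ is a homeomorphism onto $N$. The charts $(S,W)$ give the quotient its smooth structure and make $\psi$ a diffeomorphism onto $N$.

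Part (b) holds because the derivative of the function (4) vanishes where $W=0$. ∎

## 3. Extrinsic means and their consistent estimation

Since $N$ is not closed, we first minimize over the closed set $\overline N$ of positive semidefinite matrices of rank at most $p$. The next lemma is the Eckart–Young theorem [14] in the form used in classical multidimensional scaling. For the method of varying a matrix by congruences, see [15, Chapter 5].

**Lemma 3.1.** *Let $A\in S(m,\mathbb R)$ be positive semidefinite of rank at least $p$, with eigenvalues $\alpha_1\ge\dots\ge\alpha_m$, and put $\alpha_{m+1}=0$. The points of $\overline N$ nearest to $A$ are exactly the matrices*

$$B=\sum_{i=1}^p\alpha_iu_iu_i^T, \tag{5}$$

*where $u_1,\dots,u_m$ is an orthonormal basis with $Au_i=\alpha_iu_i$. They belong to $N$ and satisfy*

$$(A-B)B=0. \tag{6}$$

*The nearest point is unique if and only if $\alpha_p>\alpha_{p+1}$.*

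**Proof.** A nearest point $B$ exists because $\overline N$ is closed. Put $R=A-B$. For any $m\times m$ matrix $M$, the curve $(I+tM)B(I+tM)^T$ stays in $\overline N$. The derivative at $t=0$ of its squared distance from $A$ is $-4\operatorname{Tr}(MBR)$. This must vanish for every $M$, so $BR=0$. Transposing gives (6).

Thus $B$ and $R$ commute. They have a common orthonormal eigenbasis, each vector of which is annihilated by at least one of them. Consequently $B$ is obtained by keeping at most $p$ terms of a spectral decomposition of $A=B+R$. Every matrix obtained in this way lies in $\overline N$, and its squared distance from $A$ is the sum of the squares of the discarded eigenvalues. As $\alpha_p>0$, this sum is least exactly for the matrices (5), and these have rank $p$.

If $\alpha_p>\alpha_{p+1}$, then $A$ determines the span of $u_1,\dots,u_p$, and hence determines $B$. If $\alpha_p=\alpha_{p+1}$, then $p<m$, and exchanging $u_p$ with $u_{p+1}$ changes $B$. ∎

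Assume that $E\|\psi(Y)\|^2<\infty$, and fix a spectral decomposition

$$\mu=E\psi(Y)=\sum_{i=1}^m\lambda_ie_ie_i^T,\qquad \lambda_1\ge\dots\ge\lambda_m\ge\lambda_{m+1}:=0. \tag{7}$$

If $\mu v=0$, the nonnegative variable $v^T\psi(Y)v$ has mean zero, so $\psi(Y)v=0$ almost surely. Applying this to a basis of $\ker\mu$ shows that $\mu$ has rank at least $p$. Moreover,

$$E\|\psi(Y)-\psi(y)\|^2=E\|\psi(Y)-\mu\|^2+\|\mu-\psi(y)\|^2.$$

Lemma 3.1 therefore gives the following result.

**Theorem 3.1.** *If $E\|\psi(Y)\|^2<\infty$, then $Q$ is nonfocal if and only if $\lambda_p>\lambda_{p+1}$. In that case $\psi(\mu_E)=\sum_{i=1}^p\lambda_ie_ie_i^T$.*

Now let $Y_1,Y_2,\dots$ be i.i.d. from such a nonfocal $Q$, and set $A_n=n^{-1}\sum_{r=1}^n\psi(Y_r)$. Let $\Omega_n$ be the event that the empirical distribution of $Y_1,\dots,Y_n$ is nonfocal. On $\Omega_n$, its extrinsic mean is the *extrinsic sample mean* $\overline Y_E$. Off $\Omega_n$, define $\overline Y_E$ in any measurable way. Put

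$$B=\psi(\mu_E),\qquad R=\mu-B,\qquad B_n=\psi(\overline Y_E),\qquad R_n=A_n-B_n.$$

**Proposition 3.1.** *Under these assumptions, almost surely $\Omega_n$ occurs for all large $n$, and $B_n\to B$, $R_n\to R$.*

**Proof.** By the strong law of large numbers, $A_n\to\mu$ almost surely. The first claim follows from the continuity of the ordered eigenvalues and Theorem 3.1, applied to the empirical distribution. On $\Omega_n$ we have $\|A_n-B_n\|\le\|A_n-B\|$. Hence $(B_n)$ is bounded, and every limit point $B'$ lies in $\overline N$ and satisfies $\|\mu-B'\|\le\|\mu-B\|$. By the uniqueness in Lemma 3.1, $B'=B$. ∎

The same compactness argument shows that the nearest point in Lemma 3.1 is continuous in $A$ on the set where it is unique. Thus $\overline Y_E$ is measurable.

## 4. Asymptotic distribution of the extrinsic sample mean

For $M\in S(m,\mathbb R)$ write $M_{ij}=e_i^TMe_j$, where $e_1,\dots,e_m$ is the basis in (7). By Theorem 2.1(b) and equivariance, orthonormal coordinates for the component of $M$ tangent to $N$ at $B$ are given by the column vector $\tan M\in\mathbb R^d$ with the two blocks

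$$t_1(M)=\big(M_{ii},\ i\le p;\ \ \sqrt2M_{ij},\ i<j\le p\big),\qquad t_2(M)=\big(\sqrt2M_{ij},\ i\le p<j\le m\big).$$

For $a,b\in\{1,2\}$, let $\Sigma_{ab}=\operatorname{Cov}\big(t_a(\psi(Y)),t_b(\psi(Y))\big)$. Let $\Delta$ be the diagonal matrix with entries $\lambda_i/(\lambda_i-\lambda_j)$, $i\le p<j\le m$, ordered as in $t_2$. The *extrinsic covariance matrix* is

$$\Sigma_E=\begin{pmatrix}\Sigma_{11}&\Sigma_{12}\Delta\\ \Delta\Sigma_{12}^T&\Delta\Sigma_{22}\Delta\end{pmatrix}. \tag{8}$$

**Theorem 4.1** (Bandulasiri, Bhattacharya and Patrangenaru [4, Theorem 6.1]). *Let $k>p\ge1$, and let $Y_1,Y_2,\dots$ be i.i.d. from a nonfocal distribution on $SR\Sigma^k_{p,0}$ with $E\|\psi(Y_1)\|^2<\infty$. Set*

$$T_n=\sqrt n\,\tan\big(\psi(\overline Y_E)-\psi(\mu_E)\big).$$

(a) *The vector $T_n$ converges in distribution to $\mathcal N(0,\Sigma_E)$.*

(b) *If $\Sigma_E$ is nonsingular, $T_n^T\Sigma_E^{-1}T_n$ converges in distribution to $\chi^2_d$, where $d=kp-\frac{p(p+1)}2$.*

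**Proof.** Let $i\le p$, so that $Be_i=\lambda_ie_i=\mu e_i$. On $\Omega_n$ we have $R_nB_n=0$ by (6). Since $B_n+R_n=A_n$, it follows that

$$(\lambda_iI-R_n)(B_n-B)e_i=\lambda_iB_ne_i-\lambda_i(\lambda_iI-R_n)e_i=\lambda_i(A_n-\mu)e_i.$$

This is (2).

By Proposition 3.1, $\lambda_iI-R_n\to\lambda_iI-R$ almost surely. The limit multiplies $e_j$ by $\lambda_i$ if $j\le p$, and by $\lambda_i-\lambda_j$ if $j>p$. It is invertible because $\lambda_p>\lambda_{p+1}\ge0$. Hence, with probability tending to one,

$$\sqrt n\,(B_n-B)e_i=\lambda_i(\lambda_iI-R_n)^{-1}\sqrt n\,(A_n-\mu)e_i,\qquad i=1,\dots,p. \tag{9}$$

By the multivariate central limit theorem, $\sqrt n(A_n-\mu)$ converges in distribution to a centered Gaussian symmetric matrix $G$ with the same covariance as $\psi(Y_1)$. By Slutsky's lemma, the vectors (9) converge jointly to $\lambda_i(\lambda_iI-R)^{-1}Ge_i$. Taking inner products with $e_j$, we obtain, jointly for $i\le p$ and $j\le m$,

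$$\sqrt n\,(B_n-B)_{ij}\ \xrightarrow{\ \mathcal L\ }\ \widetilde G_{ij}:=\begin{cases}G_{ij},&j\le p,\\[2pt] \dfrac{\lambda_i}{\lambda_i-\lambda_j}\,G_{ij},&j>p.\end{cases} \tag{10}$$

Thus $T_n$ converges in distribution to the centered Gaussian vector with blocks $t_1(G)$ and $\Delta t_2(G)$, whose covariance matrix is (8). This proves (a). Part (b) follows by the continuous mapping theorem. ∎

The limit of the whole matrix follows from the chart of Section 2. Complete (10) to a symmetric matrix $\widetilde G$ by setting $\widetilde G_{ij}=0$ for $i,j>p$.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, $\sqrt n\big(\psi(\overline Y_E)-\psi(\mu_E)\big)$ converges in distribution to $\widetilde G=\sum_{i,j}\widetilde G_{ij}e_ie_j^T$.*

**Proof.** Let $S_n,W_n,Z_n$ be the blocks (3) of $B_n$ in the basis $e_1,\dots,e_m$. By Proposition 3.1, $S_n$ tends almost surely to the positive definite matrix $\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. By (10), $W_n=O_P(n^{-1/2})$. With probability tending to one, (4) gives $Z_n=W_n^TS_n^{-1}W_n$, so $Z_n=O_P(n^{-1})$. The remaining entries are covered by (10). ∎

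This is [4, Corollary 6.1], with two misprints corrected. In the notation of that paper, the limit should read $V\widetilde G^VV^T$, and the bound $l\le p-1$ should read $l\le k-1$.

**Remark 4.1.** Identity (2) can be recognized as a closed form of a special case of the divided difference formula for $f(A_n)-f(\mu)$, from the theory of Daletskii–Krein and Birman–Solomyak (see [11,12]). Take $f(x)=x\mathbf 1_{\{x>\tau\}}$, with $\lambda_{p+1}<\tau<\lambda_p$. For large $n$ one has $B_n=f(A_n)$, and $\lambda_i(\lambda_iI-R_n)^{-1}$ is the divided difference $(f(x)-f(\lambda_i))/(x-\lambda_i)$ evaluated at $A_n$. Exact linear equations that mix perturbed and unperturbed quantities are also central to Davis and Kahan [16]. The simplification here is to read the identity directly from the normal equation (6). No cutoff function or functional calculus is then needed, and the coefficient in (9) converges by the continuity of matrix inversion.

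**Remark 4.2.** The hypotheses of Theorem 4.1 are those of [4], where the second moment condition is implicit in the use of the covariance matrix of $\psi(Y)$. Arbitrary ties are allowed among $\lambda_1,\dots,\lambda_p$ and among $\lambda_{p+1},\dots,\lambda_m$. The matrix $\mu$ may be singular, and so may $\Sigma_E$ in part (a). If $k=p+1$, then $R_n=0$ and (2) says that $B_n-B=A_n-\mu$, so the theorem reduces to the Euclidean central limit theorem.
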